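# Active Learning on a Budget: How Many Times Can the Best Strategy Switch?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixture model of Hacohen, Dekel and Weinshall, an active learner should favor an easy region of the data at low budgets and a hard region at high budgets. Their theorems give sufficient conditions for this reversal, and for it to occur only once. We replace the decay condition in the first theorem by an optimal one, and the second theorem by a necessary and sufficient condition. We then determine how many reversals are possible. Suppose that the error scores are mixtures of exponentials, as they are for the nearest-neighbor learner in that work, with rates within a factor $\kappa$ of each other. The maximal number of phase transitions is exactly $2n-1$ when $\kappa_n<\kappa\le\kappa_{n+1}$, where $\kappa_n$ is the ratio of the extreme zeros of the $n$-th Laguerre polynomial. Thus a single transition is guaranteed precisely when $\kappa\le 3+2\sqrt2$, and the maximum grows like $1.202\ldots\sqrt\kappa$. Nearest-neighbor classification attains the maximum for every $\kappa$.

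## 1 Introduction

Labels are expensive, and Active Learning (AL) tries to spend them where they help most. Which examples help most depends on the *budget*, the total number of labels. Typical examples tend to be the better queries when the budget is low, and atypical ones when it is high.

Hacohen et al. (2022) explained this with a mixture of two independent learners, one on an easy region and one on a hard region. They call an error score $E$ *undulating* if the easy region should be over-sampled at all small budgets and the hard region at all large ones. It is *SP-undulating* if a single threshold separates the two regimes. Their Theorem 2 shows that $E$ is undulating if it decays faster than every power and three families of limits exist. Their Theorem 3 shows that an undulating $E$ is SP-undulating if $-xE''(x)/E'(x)$ is increasing.

The first condition excludes power laws. The second can fail for a sum of two exponentials with nearly equal rates, and then neither theorem limits how often the preference switches. The number of switches matters, because the rule of Hacohen and Weinshall (2023) for choosing an AL strategy is derived assuming a unique threshold (see App. A for further related work).

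In this paper we obtain sharp forms of both theorems, and we count the transitions. After recalling the model, we treat undulating scores in Section 2.3.1 and SP-undulating scores in Section 2.3.2. Our main result, in Section 2.3.3, gives the exact maximal number of transitions for mixtures of exponentials. It does not require the two regions to have error scores of the same shape. In Section 2.4 we apply it to a nearest-neighbor classifier.

### Summary of Contribution

i. The optimal decay condition for an undulating error score.

ii. A characterization of the error scores that are SP-undulating for every partition.

iii. The exact maximal number of phase transitions, for every spread of the learning rates.

iv. Nearest-neighbor problems that attain this number.

## 2 Theoretical Analysis

In §2.1 and §2.2 we recall the model and its threshold test. In §2.3 we state the results on error scores, and in §2.4 we turn to a concrete learner.

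### 2.1 The Mixture Model

The domain is split into regions $R_1,R_2$, with probabilities $p_1=p\in(0,1)$ and $p_2=1-p$. Each region has its own learner. Its *error score* $E_i(x)$ is its expected error after $x$ examples from that region, extended to real $x\ge0$. A strategy with budget $m$ and bias $\Delta$ has error
$$E_{\mathcal D}(m,\Delta)=p_1E_1(p_1m+\Delta)+p_2E_2(p_2m-\Delta).$$
Bias $\Delta=0$ represents random sampling.

**Definition 1 (Proper error score).** A function $E:[0,\infty)\to(0,\infty)$ is *proper* if it is twice differentiable, $E'<0$, and $E(x)\to0$ as $x\to\infty$.

Hacohen et al. (2022) assume that $E_1(x)=E(x)$ and $E_2(x)=E(\alpha x)$ for a proper $E$, where
$$a:=\frac{\alpha(1-p)}{p}\in(0,1).$$
We call this the *common-shape model*. The inequality $a<1$ is their definition of $R_1$ being easier than $R_2$.

### 2.2 The Threshold Test

The marginal benefit of over-sampling $R_1$ is
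$$T(m)=-\partial_\Delta E_{\mathcal D}(m,0)=-p_1E_1'(p_1m)+p_2E_2'(p_2m).$$
A small bias toward $R_1$ lowers the error if $T(m)>0$, and a small bias toward $R_2$ lowers it if $T(m)<0$. This is the test in Theorem 1 of Hacohen et al. (2022).

**Definition 2 (Phases).** A *phase transition* is a budget $m>0$ at which $T$ changes sign. The model is *undulating* if there are $0<z_1\le z_2$ with $T>0$ on $(0,z_1)$ and $T<0$ on $(z_2,\infty)$. It is *SP-undulating* if one can take $z_1=z_2$.

In the common-shape model, define the *gain* $\phi(x)=-xE'(x)$. Then
$$mT(m)=\phi(pm)-\phi(apm).\tag{1}$$
The properties in Def. 2 therefore depend only on $E$ and $a$. We say that $E$ is undulating, or SP-undulating, *at $a$*.

### 2.3 Error Scores and Their Phases

#### 2.3.1 Undulating Error Scores

Theorem 2 of Hacohen et al. (2022) assumes that $-\log E(x)/\log x\to\infty$, and that the limits
$$\lim_{x\to\infty}\frac{E'(x)}{E(x)},\qquad \lim_{x\to\infty}\frac{E(x)}{E(bx)},\qquad \lim_{x\to\infty}\frac{E'(x)}{E'(bx)}\tag{2}$$
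exist for all $b\in(0,1)$. In fact, one limit and polynomial decay along a subsequence are enough (see the proof in App. B.1).

**Theorem 1 (Undulating: optimal decay condition).** *A proper error score $E$ is undulating at $a$ if both of the following hold:*

*(i) $\lim_{x\to\infty}E'(x)/E'(ax)$ exists.*

*(ii) $\limsup_{x\to\infty}\,(-\log E(x))/\log x>0$.*

*Condition (ii) is optimal. For every function $\omega(x)=o(\log x)$, there is a proper $E$ with $-\log E(x)\ge\omega(x)$ for large $x$, for which all limits in (2) exist, and which is undulating at no $a$. Condition (i) cannot be dropped, even when $E(x)\le e^{-x}$.*

#### 2.3.2 SP-Undulating Error Scores

The next theorem assumes neither a decay rate nor the existence of limits. Its proof is in App. B.2.

**Theorem 2 (SP-undulating: characterization).** *For a proper error score $E$, the following are equivalent:*

*(i) $E$ is SP-undulating at every $a\in(0,1)$.*

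*(ii) $E$ is SP-undulating at every term of some sequence $a_k\uparrow1$.*

*(iii) For some $x^*>0$, the gain $\phi$ is strictly increasing on $[0,x^*]$ and strictly decreasing on $[x^*,\infty)$.*

*In this case the transition $m_0$ satisfies $x^*/p<m_0<x^*/(\alpha(1-p))$.*

For comparison, monotonicity of $-xE''/E'$ says that $\log\phi$ is concave in $\log x$. Thm. 2 asks only that $\phi$ have one peak.

**Example: power laws.** For $E(x)=(1+x)^{-\beta}$ with $\beta>0$, the gain is $\beta x(1+x)^{-\beta-1}$. Condition (iii) holds with $x^*=1/\beta$, so there is exactly one transition at every $a$.

#### 2.3.3 Error Scores with Many Phases

We now let different test points be learned at different exponential rates, and we drop the common-shape assumption.

**Definition 3 (Rate model).** A mixture model is a *rate model* if
$$E_i(p_im)=c\,\mathbb E\big[e^{-\tau_im}\big],\qquad m\ge0,\quad i=1,2,$$
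where $c>0$, and $\tau_1,\tau_2$ are positive random variables with different laws such that
$$P(\tau_1>t)\ge P(\tau_2>t)\qquad\text{for all }t.$$
Its *spread* is at most $\kappa$ if both variables take values in one interval $[A,\kappa A]$ with $A>0$.

Here $\tau_i$ is the rate at which a random point of $R_i$ is learned under random sampling. The inequality says that $R_1$ is easier.

A common-shape model with $E(x)=c\,\mathbb E[e^{-\tau x}]$ is a rate model, with $\tau_1=p\tau$ and $\tau_2=ap\tau$. By Bernstein's theorem, every proper completely monotone $E$ has this form.

In a rate model, $E_{\mathcal D}(m,\cdot)$ is strictly convex. Hence the sign of $T(m)$ is the sign of the globally optimal bias, and the zeros of $T$ are the budgets at which random sampling is optimal.

Let $L_n$ be the $n$-th Laguerre polynomial, orthogonal for the weight $e^{-t}$ on $(0,\infty)$. Let $\kappa_n$ be the ratio of its largest zero to its smallest zero. Zeros of consecutive Laguerre polynomials interlace, so $\kappa_n$ is strictly increasing.

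| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\kappa_n$ | $1$ | $3+2\sqrt2\approx5.83$ | $\approx15.13$ | $\approx29.13$ | $\approx47.96$ |

For $\kappa>1$, define
$$N(\kappa)=2n-1\qquad\text{when }\kappa_n<\kappa\le\kappa_{n+1}.$$
The extreme zeros of $L_n$ are asymptotic to $j_0^2/(4n)$ and $4n$, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$ (Szegő, 1975, Chs. VI and VIII). Therefore
$$N(\kappa)\sim\frac{j_0}{2}\sqrt\kappa\qquad(\kappa\to\infty).$$

**Theorem 3 (Exact number of phase transitions).** *Let $\kappa_n<\kappa\le\kappa_{n+1}$.*

*(i) Every rate model of spread at most $\kappa$ is undulating, and $T$ has at most $N(\kappa)$ zeros, counted with multiplicity. In particular, there are at most $N(\kappa)$ phase transitions.*

*(ii) For every $p,\alpha$ with $(\kappa_n/\kappa)^{1/(2n)}<a<1$, there is a positive combination $E$ of $n$ exponentials whose common-shape model has spread less than $\kappa$ and exactly $N(\kappa)$ phase transitions.*

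*(iii) For every $p,\alpha$ with $\kappa^{-1/3}<a<1$, there is a finite positive combination of exponentials whose common-shape model has spread less than $\kappa$ and at least $(N(a^3\kappa)-1)/2$ phase transitions.*

Parts (i) and (ii) determine the maximum for every $\kappa>1$. Part (iii) shows that the order $\sqrt\kappa$ is also attained for every fixed $p$ and $\alpha$.

The scores in (ii) and (iii) satisfy all assumptions of Theorem 2 of Hacohen et al. (2022). So an exponential bound on the error does not imply a single transition, contrary to an informal remark in their App. D.2.

The proof is in App. B.3. For the upper bound, we minimize the spread subject to having a given number of zeros. A variational argument produces a minimizer with as few distinct rates as its zeros allow. Rolle's theorem then gives one inequality for each gap between consecutive rates. The Laguerre zeros satisfy all these inequalities with equality, and a comparison of gaps shows that they are extremal.

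For a single transition in the common-shape model, it suffices to bound the spread of $E$ alone.

**Corollary 1 (Sharp single-phase condition).** *Let $E(x)=c\,\mathbb E[e^{-\tau x}]$ with $\tau\in[A,(3+2\sqrt2)A]$. Then $E$ is SP-undulating at every $a\in(0,1)$. The statement is false with any larger constant.*

**Example: two exponentials.** Let $E(x)=e^{-x}+we^{-\kappa x}$ with $1<\kappa\le3+2\sqrt2$ and $w\ge1$. At $x_0=\log(w\kappa)/(\kappa-1)$, the derivative of $-xE''/E'$ is
$$\frac{\kappa+1}{2}-\frac{x_0(\kappa-1)^2}{4}.$$
This is negative for large $w$, however close $\kappa$ is to $1$. The earlier sufficient condition then fails, while Cor. 1 applies for every $w$.

### 2.4 A Simple Classification Model

We use the one-nearest-neighbor (1-NN) classifier of Hacohen et al. (2022, App. C.2). There are $k\ge2$ classes in $\mathbb R^d$, and points at distance at most $\rho$ have the same label. The classifier copies the label of the nearest training point if that point is within distance $\rho$. Otherwise it guesses uniformly.

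Train one such classifier in each region, on i.i.d. examples from the conditional distribution $\mathcal D_i$. Let $b_i(\boldsymbol x)$ be the $\mathcal D_i$-mass of the closed $\rho$-ball around $\boldsymbol x$. It is positive almost surely, and we assume that it is less than $1$. Then
$$E_i(m)=\frac{k-1}{k}\,\mathbb E_{\boldsymbol x\sim\mathcal D_i}\big[(1-b_i(\boldsymbol x))^m\big],\tag{3}$$
and we use this formula for real $m$ as well. It has the form in Def. 3, with
$$\tau_i=-p_i\log\big(1-b_i(\boldsymbol x)\big),\qquad \boldsymbol x\sim\mathcal D_i.$$
For balls of small mass, $\tau_i\approx p_ib_i(\boldsymbol x)$. The rate of a point thus measures its local density, or typicality.

**Theorem 4 (Phase transitions of 1-NN).** *Suppose that these rates are ordered as in Def. 3 and have spread at most $\kappa$. Then the mixture of two 1-NN classifiers has at most $N(\kappa)$ phase transitions. It has exactly one if $\tau_1\ge\theta\ge\tau_2$ almost surely for some constant $\theta$.*

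*Conversely, for every $\kappa>1$ there is a finitely supported data distribution, with ordered rates of spread less than $\kappa$, that has exactly $N(\kappa)$ phase transitions.*

Splitting the data by a threshold on the rate therefore gives two regimes. If the typicality distributions of the regions overlap, there can be as many as $N(\kappa)+1$. The proof, in App. C, also shows that these regimes appear at integer budgets when a single label is moved.

## 3 Summary and Discussion

A single phase transition occurs for every partition exactly when the gain $-xE'(x)$ has one peak. For mixtures of exponentials, the worst-case number of transitions is determined by the spread of the rates. It increases by two each time the spread passes a Laguerre ratio $\kappa_n$. Beyond spread $3+2\sqrt2$, finding that the hard region is preferable at one budget does not show that it remains preferable at larger budgets.

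Our count concerns the direction of the best bias. It does not bound the benefit of that bias, which may be very small in the extremal examples. For a fixed $a$, we determine the maximal number of transitions as $\kappa\to\infty$ only up to a constant factor. Finally, the rate model is exact for the 1-NN learner above, but we make no such claim for deep networks.

# Appendix

## A Related Work

### A.1 Budget-Dependent Sampling

The mixture model, the threshold test and both notions of undulation are due to Hacohen et al. (2022). Hacohen and Weinshall (2023) derive the first-order condition for the optimal bias. They note that the budget at which random sampling is optimal may not be unique, and assume uniqueness for simplicity. Thm. 3 bounds the number of these budgets sharply.

Medvedev et al. (2025) find optimal training proportions for power-law and memorization tasks. Novikov (2026) describes a reversal between proportional and uniform training distributions as the budget grows. Machnio et al. (2026) define AL phases through the dominant term of a generalization bound. We know of no earlier count of the reversals of the optimal bias.

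Learning curves of the form (3) appear in the memorization model of Hutter (2021). The covering view of 1-NN is developed by Yehuda et al. (2022). The positive part of Thm. 1 uses a standard argument from regular variation (Bingham et al., 1987).

### A.2 Modes of Mixtures

Our proof of Thm. 3 counts the critical points of $x\mapsto\int xe^{-xt}\,d\nu(t)$. Kemperman (1991) gives general criteria for all mixtures of a family to have a limited number of modes. Došlá (2009) gives explicit criteria for two-component mixtures, including gamma and Gumbel mixtures. The first threshold $\kappa_2$ and the calculation in Lemma 3 belong to that classical theory. The new part is the exact threshold for every number of modes.

For unit-variance Gaussian mixtures with means in $[-R,R]$, the maximal number of modes has order $R^2$ (Dytso et al., 2020; Kashyap and Krishnapur, 2020; Polyanskiy and Wu, 2020). Our construction shares with their lower bounds the idea of a nearly constant mixture with small ripples.

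In logarithmic coordinates, our kernel is the Gompertz density $e^{s-e^s}$. Polyanskiy and Wu (2020, §5.2) conjectured that its location mixtures over $[-R,R]$ have $O(R)$ critical points. Lemma 7 shows that the maximal number of local extrema is $N(e^{2R})\sim(j_0/2)e^R$, so this analytic conjecture is false. We draw no conclusion about the statistical question that motivated it.

## B Lemmas and Proofs

### B.1 Undulating Error Scores: Optimal Decay Condition

**Proof of Theorem 1.** We have $T(0)=-p(1-a)E'(0)>0$, so $T>0$ near $0$. Let $\lambda$ be the limit in (i). By L'Hôpital's rule, $E(x)/E(ax)\to\lambda/a$. Since $E$ is decreasing, $\lambda\le a$.

Suppose that $\lambda=a$. Then the increments of the sequence $-\log E(a^{-k})$ tend to $0$, so the sequence is $o(k)$. By monotonicity, $-\log E(x)=o(\log x)$, which contradicts (ii). Hence $\phi(x)/\phi(ax)\to\lambda/a<1$. By (1), $T(m)<0$ for all large $m$.

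*Optimality of (ii).* For $s\ge s_0$, with $s_0\ge1$ large enough, put
$$\varepsilon(s)=\sup_{r\ge s}\frac{\max\{\omega(e^r),\sqrt r\}}{r}.$$
This function is finite, positive and nonincreasing, and it tends to $0$. Choose a smooth $v\ge2\varepsilon$ with $v\to0$, and let $u(s)=\int_{s_0}^sv$. For $s\ge2s_0$,
$$u(s)\ge s\,\varepsilon(s)\ge\max\{\omega(e^s),\sqrt s\}.$$

Set $g=2u+4\sin u$. Take a smooth positive function on $[0,\infty)$ that equals $e^{-g(\log x)}/x$ for large $x$, and let $E(x)$ be its integral over $[x,\infty)$. For large $s$ we have $\phi(e^s)=e^{-g(s)}$ and
$$E(e^s)=\int_s^\infty e^{-g(r)}dr\le e^{4-u(s)}\int_s^\infty e^{-\sqrt r}dr\le e^{-\omega(e^s)}.$$
So $E$ is proper and has the required decay.

Since $g'=(2+4\cos u)v\to0$, we have $\phi(x)/\phi(bx)\to1$ for every $b\in(0,1)$. Thus $E'(x)/E'(bx)\to b$, and L'Hôpital's rule gives $E(x)/E(bx)\to1$. For large $s$ we also have $E(e^s)\ge\int_s^{s+1}e^{-g}\ge\phi(e^s)/2$. Hence $|E'(x)/E(x)|\le2/x$ for large $x$. All limits in (2) therefore exist.

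On the other hand, $g'<0$ whenever $u\bmod2\pi\in(2\pi/3,4\pi/3)$. Because $u\to\infty$ and $0<u'\to0$, this holds on a sequence of intervals whose lengths tend to infinity. For every $a$, it follows that $\phi(x)>\phi(ax)$ at arbitrarily large $x$. So $E$ is not undulating at $a$.

*Condition (i) cannot be dropped.* Let $x_k=k!$ for $k\ge2$. Choose a smooth $\chi:[0,\infty)\to(0,1]$ with $\chi(x_k)=e^{-x_k^2}$, and with $\chi=1$ at distance at least $1$ from all $x_k$. Put $E(x)=\int_x^\infty\chi(r)e^{-r}dr\le e^{-x}$. For fixed $a$ and large $k$ we have $\chi(x_k/a)=1$, and so $\phi(x_k/a)>\phi(x_k)$. Again $E$ is undulating at no $a$. ∎

### B.2 SP-Undulating Error Scores: Characterization

**Proof of Theorem 2.** Assume (iii). The difference $\phi(x)-\phi(ax)$ is positive on $(0,x^*]$ and negative on $[x^*/a,\infty)$. It is strictly decreasing on $[x^*,x^*/a]$. By (1), this gives (i) and the bounds on $m_0$. Clearly (i) implies (ii).

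Assume (ii). There are $z_k>0$ such that $\phi(x)-\phi(a_kx)$ is positive on $(0,z_k)$ and negative on $(z_k,\infty)$. Pass to a subsequence along which $z_k\to x^*\in[0,\infty]$.

Fix $0<x<y$, and let $j_k$ be the largest integer with $a_k^{j_k}y\ge x$. Then $a_k^{j_k}y\to x$. If $y<x^*$, then for large $k$
$$\phi(y)\ge\phi(a_ky)\ge\dots\ge\phi(a_k^{j_k}y),$$
so $\phi(y)\ge\phi(x)$. If $x>x^*$, all these inequalities are reversed. Thus $\phi$ is nondecreasing before $x^*$ and nonincreasing after it.

If $\phi$ were constant on an interval, then $\phi(x)=\phi(a_kx)$ would have an interval of solutions for large $k$. So both monotonicities are strict. We have $x^*>0$, because $\phi$ is continuous, $\phi(0)=0$, and $\phi>0$ elsewhere. We have $x^*<\infty$, because $\int_1^\infty\phi(x)\,dx/x=E(1)<\infty$. ∎

### B.3 The Exact Number of Phase Transitions

For a nonzero finite positive measure $\nu$ on $[A,B]\subset(0,\infty)$, define
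$$K(x,t)=(1-xt)e^{-xt},\qquad h_\nu(x)=\int K(x,t)\,d\nu(t).$$
Note that $K=\partial_x(xe^{-xt})=\partial_t(te^{-xt})$. We write $Z(f)$ for the number of real zeros of $f$, counted with multiplicity.

The function $h_\nu$ is entire. It is positive for $x<1/B$ and negative for $x>1/A$. Hence $Z(h_\nu)$ and the number of its sign changes are finite and odd. Both are unchanged if $\nu$ is dilated or multiplied by a positive constant.

We use three classical facts.

**(F1)** (Pólya and Szegő, 1976, Part V.) Let $\lambda_i$ be finitely many distinct reals, and let $P_i$ be real polynomials, not all zero, with $\deg P_i<\mu_i$. Then $Z\big(\sum_iP_i(x)e^{-\lambda_ix}\big)\le\sum_i\mu_i-1$.

**(F2)** (Richter, 1957.) Given a probability measure on an interval $I$, open or closed, and finitely many integrable functions, some finitely supported probability measure on $I$ gives these functions the same integrals.

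**(F3)** (Markov–Krein quadrature; Karlin and Studden, 1966, Ch. II.) Consider $2n$ continuous functions on $[0,1]$ such that every nontrivial linear combination has at most $2n-1$ distinct zeros. For every finite positive measure with infinite support, there is a quadrature rule with $n$ distinct nodes in $(0,1)$ and positive weights that integrates these functions exactly.

#### B.3.1 The Upper Bound

For $t=(t_1,\dots,t_s)$ with $0<t_1<\dots<t_s$, put
$$\eta_j(t)=\frac1{t_j}+2\sum_{l\ne j}\frac1{t_j-t_l}.$$
The first lemma is the electrostatic identity of Stieltjes (see Szegő, 1975, §6.7).

**Lemma 1.** *The zeros $\ell_1<\dots<\ell_s$ of $L_s$ satisfy $\eta_j(\ell)=1$ for all $j$.*

*Proof.* The differential equation $tL_s''+(1-t)L_s'+sL_s=0$ gives
$$2\sum_{l\ne j}\frac1{\ell_j-\ell_l}=\frac{L_s''(\ell_j)}{L_s'(\ell_j)}=1-\frac1{\ell_j}.\qquad∎$$

Next we remove terms by differentiation, as in the classical proof of Newton's inequalities. Let $D=d/dx$.

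**Lemma 2.** *If a real-analytic $f$ has $r$ zeros in an interval, counted with multiplicity, then $(D+u)f$ has at least $r-1$ zeros there. The operator $(D+u)^2$ annihilates $(x-\xi)e^{-ux}$. For $t\neq u$,*
$$(D+u)^2\big[(x-\xi)e^{-tx}\big]=(u-t)^2\Big(x-\xi-\frac2{t-u}\Big)e^{-tx}.$$

*Proof.* The first claim is Rolle's theorem for $e^{ux}f$. The others follow from
$$(D+u)\big[(x-\xi)e^{-tx}\big]=\big((u-t)(x-\xi)+1\big)e^{-tx}.\qquad∎$$

**Lemma 3.** *Let $c_1c_2>0$ and $\delta>0$. If*
$$f(x)=c_1(x-\xi_1)e^{-tx}+c_2(x-\xi_2)e^{-(t+\delta)x}$$
*satisfies $Z(f)\ge3$, then $\delta(\xi_1-\xi_2)\ge4$.*

*Proof.* If $\xi_1=\xi_2$, then $Z(f)=1$. Otherwise, all zeros lie strictly between $\xi_1$ and $\xi_2$. There they coincide, with multiplicity, with the zeros of
$$\Lambda(x)=\log\frac{x-\xi_2}{\xi_1-x}-\delta x+\log\frac{c_2}{c_1}.$$
So $\Lambda'(x)=0$ at some point of this interval, that is,
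$$\delta=\frac{\xi_1-\xi_2}{(x-\xi_2)(\xi_1-x)}.$$
The denominator is positive and at most $(\xi_1-\xi_2)^2/4$. Hence $\xi_1>\xi_2$ and $\delta\ge4/(\xi_1-\xi_2)$. ∎

**Lemma 4.** *Let $\nu$ have exactly $s\ge2$ atoms $t_1<\dots<t_s$ and no other mass. If $Z(h_\nu)=2s-1$, then $t_s/t_1\ge\kappa_s$.*

*Proof.* With weights $w_j>0$, we have
$$h_\nu(x)=-\sum_jw_jt_j\Big(x-\frac1{t_j}\Big)e^{-t_jx}.$$
Fix $1\le j<s$, and apply $\prod_{l\ne j,j+1}(D+t_l)^2$. By Lemma 2, the result has at least $2s-1-2(s-2)=3$ zeros. It consists of two terms $c_i(x-\xi_i)e^{-t_ix}$, $i\in\{j,j+1\}$, with $c_i<0$ and
$$\xi_i=\frac1{t_i}+2\sum_{l\ne j,j+1}\frac1{t_i-t_l}.$$
Write $g_j(t)=t_{j+1}-t_j$. Lemma 3 gives $g_j(t)(\xi_j-\xi_{j+1})\ge4$, which reads
$$\Gamma_j(t):=\frac{g_j(t)^2}{t_jt_{j+1}}+2\sum_{l\ne j,j+1}\frac{g_j(t)^2}{(t_j-t_l)(t_{j+1}-t_l)}\ge4.\tag{4}$$
Direct computation gives $\Gamma_j-4=g_j(\eta_j-\eta_{j+1})$. By Lemma 1, $\Gamma_j(\ell)=4$ for the zeros $\ell$ of $L_s$.

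Put also $g_0(t)=t_1$. Both (4) and $t_s/t_1$ are invariant under scaling. We may therefore scale $t$ so that
$$g_j(t)\ge g_j(\ell)\quad\text{for all }0\le j<s,\qquad\text{with equality for some }j.$$

Suppose that $t_1>\ell_1$. Then equality holds at some $j\ge1$. For this $j$, the numerators in $\Gamma_j(t)$ and $\Gamma_j(\ell)$ agree. Each denominator is a product of two sums of gaps, so it is positive and at least as large for $t$ as for $\ell$. The denominator $t_jt_{j+1}$ is strictly larger, since it involves $g_0$. Thus $\Gamma_j(t)<\Gamma_j(\ell)=4$, which contradicts (4).

Hence $t_1=\ell_1$. Summing the gaps gives $t_s\ge\ell_s$. ∎

The next lemma removes the restriction on the number of atoms.

**Lemma 5.** *If $\nu$ is supported in $[A,B]$ and $Z(h_\nu)\ge2n-1$, then $B/A\ge\kappa_n$.*

*Proof.* We may assume that $n\ge2$. Let $\kappa^*$ be the infimum of those $B'$ for which some probability measure $\sigma$ on $[1,B']$ has $Z(h_\sigma)\ge2n-1$. By scaling, $\kappa^*\le B/A$. We show that $\kappa^*\ge\kappa_n$.

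*Step 1: a finitely supported minimizer.* Take a minimizing sequence $\sigma_k$. Along a subsequence, it converges weakly to a probability measure $\sigma$ on $[1,\kappa^*]$. Then $h_{\sigma_k}\to h_\sigma$ locally uniformly in $\mathbb C$, and $h_\sigma(0)=1$. The real zeros of each $h_{\sigma_k}$ lie in $[0,1]$. After passing to a subsequence along which $2n-1$ of them converge, Hurwitz's theorem gives $Z(h_\sigma)\ge2n-1$.

Having zeros of at least given orders at given points amounts to the vanishing of finitely many integrals against $\sigma$. By (F2), we may take $\sigma$ to have finitely many atoms $t_1<\dots<t_s$, with weights $w_j>0$. By minimality and scaling, $t_s/t_1=\kappa^*$.

Let $y_1,\dots,y_r>0$ be all the distinct real zeros of this $h_\sigma$, with exact multiplicities $\mu_i$. Put $M=\sum_i\mu_i$. By (F1),
$$2n-1\le M\le2s-1.\tag{5}$$
In particular, $s\ge n\ge2$.

*Step 2: a linear dependence.* Consider the map into $\mathbb R^M$ given by
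$$F(w,t,y)=\Big(\sum_{j=1}^sw_j\,\partial_x^qK(y_i,t_j)\Big)_{1\le i\le r,\ 0\le q<\mu_i}.$$
It vanishes at our parameters. Suppose that its derivative there, with respect to $(w,t_2,\dots,t_{s-1},y)$, is surjective. The implicit function theorem then gives a nearby solution of $F=0$ with the same $t_1$ and a smaller $t_s$. The weights remain positive, the atoms remain ordered, and the $y_i$ remain distinct. After normalizing the weights, this contradicts the minimality of $\kappa^*$.

Hence some nonzero vector $(c_{iq})$ is orthogonal to all these partial derivatives. Orthogonality to $\partial F/\partial y_i$ gives
$$0=\sum_{q<\mu_i}c_{iq}\,h_\sigma^{(q+1)}(y_i)=c_{i,\mu_i-1}\,h_\sigma^{(\mu_i)}(y_i),$$
so $c_{i,\mu_i-1}=0$. Define
$$f(t)=\sum_{i=1}^r\sum_{q=0}^{\mu_i-2}c_{iq}\,\partial_x^qK(y_i,t).$$
Orthogonality to $\partial F/\partial w_j$ gives $f(t_j)=0$ for all $j$. Orthogonality to $\partial F/\partial t_j$ gives $f'(t_j)=0$ for $1<j<s$. So $f$ has at least $2s-2$ zeros, counted with multiplicity.

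*Step 3: counting.* We have
$$\partial_x^qK(y,t)=(-t)^q(q+1-yt)\,e^{-yt}.$$
For $y>0$, the polynomial factor has degree exactly $q+1$ in $t$. Therefore $f(t)=\sum_iP_i(t)e^{-y_it}$, where $\deg P_i<\mu_i$ and the $P_i$ are not all zero. By (F1), $2s-2\le M-1$.

Together with (5), this gives $M=2s-1$. Lemma 4 now yields $\kappa^*=t_s/t_1\ge\kappa_s\ge\kappa_n$. ∎

#### B.3.2 The Construction

**Lemma 6.** *Let $0<x_1<\dots<x_{2n}$. There are $0<t_1<\dots<t_n$ and $w_j>0$ such that $\phi(x)=x\sum_jw_je^{-t_jx}$ has the following properties. The real zeros of $\phi-1$ are exactly the $x_i$, and they are simple. The derivative $\phi'$ has exactly $2n-1$ real zeros, all simple. Moreover,*
$$\frac{t_n}{t_1}\le\kappa_n\,\frac{x_{2n}}{x_1}.$$

*Proof.* Consider the functions $u^{x_i-x_1}$ on $[0,1]$, the first being the constant $1$. By (F1), a nontrivial combination has at most $2n-1$ zeros in $(0,1]$. If it vanishes at $0$, its constant term is absent, and it has at most $2n-2$ zeros in $(0,1]$.

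So (F3) applies to the measure $u^{x_1-1}du$. It gives nodes $u_j\in(0,1)$ and weights $\lambda_j>0$ with
$$\sum_j\lambda_ju_j^{x_i-x_1}=\frac1{x_i}\qquad(1\le i\le2n).$$
Set $t_j=-\log u_j$ and $w_j=\lambda_ju_j^{-x_1}$, indexed so that $t_j$ increases. Then $\phi(x_i)=1$ for all $i$.

By Rolle's theorem, $\phi'$ vanishes in each interval $(x_i,x_{i+1})$. By (F1), $Z(\phi')\le2n-1$. So these are all its zeros, and they are simple. Consequently $\phi-1$ has no further zeros and no multiple zeros.

Apply $\prod_{l\ne j}(D+t_l)^2$ to $\phi'$. By Lemma 2, the result is a nonzero multiple of $(x-\eta_j(t))e^{-t_jx}$, and it has a zero in $[x_1,x_{2n}]$. Thus
$$x_1\le\eta_j(t)\le x_{2n}\qquad\text{for all }j.$$

Let $\ell$ be the zeros of $L_n$, and put $r_j=t_j/\ell_j$. If $j$ maximizes $r_j$, then $t_l/t_j\le\ell_l/\ell_j$ for all $l\ne j$. These two ratios lie on the same side of $1$, and $u\mapsto1/(1-u)$ is increasing on each side. By Lemma 1,
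$$t_j\eta_j(t)=1+2\sum_{l\ne j}\frac1{1-t_l/t_j}\le\ell_j\eta_j(\ell)=\ell_j.$$
Hence $\max_jr_j\le1/x_1$. The reversed argument at a minimizing index gives $\min_jr_j\ge1/x_{2n}$. Since $t_n/t_1=\kappa_nr_n/r_1$, the claim follows. ∎

**Lemma 7.** *For $\kappa>1$, the maximal number of sign changes of $h_\nu$, over measures $\nu$ on $[1,\kappa]$, is $N(\kappa)$.*

*Proof.* Let $\kappa_n<\kappa\le\kappa_{n+1}$. Suppose that $h_\nu$ has more than $2n-1$ sign changes. By parity, it has at least $2n+1$. These persist when $\nu$ is replaced by its image under $t\mapsto\min\{t,\kappa-\epsilon\}$, for small $\epsilon>0$. Lemma 5 then gives $\kappa-\epsilon\ge\kappa_{n+1}$, a contradiction.

For attainment, use Lemma 6 with $x_{2n}/x_1<\kappa/\kappa_n$. Then $\phi'=h_\nu$ for the measure $\nu$ with weights $w_j$ at $t_j$. A dilation moves this measure into $[1,\kappa]$. ∎

#### B.3.3 Completing the Proofs

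**Proof of Theorem 3.** *Part (i).* Let the rates lie in $[A,\kappa A]$. Differentiating Def. 3 and using $K=\partial_t(te^{-xt})$, we get
$$\begin{aligned}T(m)&=c\,\mathbb E\big[\tau_1e^{-\tau_1m}\big]-c\,\mathbb E\big[\tau_2e^{-\tau_2m}\big]\\&=c\int_A^{\kappa A}K(m,t)\,\big[P(\tau_1>t)-P(\tau_2>t)\big]\,dt.\end{aligned}\tag{6}$$
So $T=h_\nu$ for a positive measure $\nu$ on the open interval $(A,\kappa A)$. This measure is nonzero because the two laws differ. In particular, the model is undulating.

Suppose that $Z(T)>2n-1$. By parity, $Z(T)\ge2n+1$. Normalize $\nu$ and apply (F2) on the open interval. This gives a finitely supported $\sigma$ on $(A,\kappa A)$ with $Z(h_\sigma)\ge2n+1$. The ratio of its extreme atoms is less than $\kappa\le\kappa_{n+1}$, which contradicts Lemma 5.

*Parts (ii) and (iii).* Fix $a$, an integer $r\ge1$, and an odd positive integer $q\le2r$. For $i\in\mathbb Z$, put $x_i=a^{-i/q}$ and $I_i=(x_i,x_{i+1})$. Apply Lemma 6 to $x_1,\dots,x_{2r}$, and let
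$$E(x)=\sum_{j=1}^r\frac{w_j}{t_j}\,e^{-t_jx}.$$
This is a proper error score whose gain is the function $\phi$ of that lemma. Its common-shape model has spread at most
$$\frac{t_r}{a\,t_1}\le\kappa_r\,a^{-1-(2r-1)/q}.\tag{7}$$

Since $\phi(0)=0$, the sign of $\phi-1$ on $I_i$ is $(-1)^{i+1}$ for $0\le i\le2r$. Let $x\in I_i$ with $q\le i\le2r$. Then $ax\in I_{i-q}$. As $q$ is odd, $\phi(x)-1$ and $\phi(ax)-1$ have opposite signs. Hence $\phi(x)-\phi(ax)$ has sign $(-1)^{i+1}$ on $I_i$. By (1), there are at least $2r-q$ phase transitions.

For (ii), take $r=n$ and $q=1$. By (7), the spread is at most $\kappa_na^{-2n}<\kappa$. There are at least $2n-1$ transitions, and by (i) exactly that many.

For (iii), define $r$ by $N(a^3\kappa)=2r-1$, and let $q$ be the odd member of $\{r,r+1\}$. By (7), the spread is at most $\kappa_ra^{-3}<\kappa$. There are at least $2r-q\ge r-1$ transitions. ∎

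**Proof of Corollary 1.** We have $\phi'=h_\nu$ for $d\nu(t)=ct\,P(\tau\in dt)$. Since $N(3+2\sqrt2)=1$, Lemma 7 shows that $\phi'$ changes sign exactly once, from positive to negative. It has finitely many zeros, so condition (iii) of Thm. 2 holds.

For any $\kappa>3+2\sqrt2$, Thm. 3(ii) gives a score whose rates lie within a factor $\kappa$, and which has at least three transitions at some $a$. ∎

## C Phase Transitions of the 1-NN Classifier

**Proof of Theorem 4.** A test point is classified correctly if its $\rho$-ball contains a training point. Otherwise it is misclassified with probability $c=(k-1)/k$. This gives (3), and the upper bound follows from Thm. 3(i).

*Separated rates.* Suppose that $\tau_1\ge\theta\ge\tau_2$. By (6),
$$\frac{e^{\theta m}T(m)}{c}=\mathbb E\big[\tau_1e^{-(\tau_1-\theta)m}\big]-\mathbb E\big[\tau_2e^{(\theta-\tau_2)m}\big].$$
The two rates are not both almost surely equal to $\theta$, so the right side is strictly decreasing. Since the model is undulating, it has exactly one transition.

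*Attainment.* Take $\alpha=1$ and a rational $p>1/2$ so close to $1/2$ that $a=(1-p)/p$ satisfies the condition in Thm. 3(ii). Let $E(x)=\sum_jv_je^{-t_jx}$ be the resulting score, normalized so that $\sum_jv_j=1$. Normalization does not affect signs. Let $T$ denote the test function of this model, and recall that $t_n/(at_1)<\kappa$.

For a large integer $M$, put $M_j=\lceil Mv_j/t_j\rceil$ and $S=\sum_jM_jt_j$. In each region and for each $j$, place $M_j$ points of conditional probability $t_j/S$. Place all points at mutual distances greater than $\rho$, and label them arbitrarily. By (3), both regions have the error score
$$E^{(M)}(x)=c\sum_j\frac{M_jt_j}{S}\Big(1-\frac{t_j}{S}\Big)^x.$$
The rate $\tau_2$ has the law of $a\tau_1$, so the rates are ordered as in Def. 3. As $M\to\infty$, their spread tends to $t_n/(at_1)<\kappa$.

Since $S\to\infty$ and $M_jt_j/S\to v_j$, the functions $x\mapsto E^{(M)}(Sx)$ converge to $cE(x)$ locally uniformly, together with their derivatives. The corresponding test functions therefore satisfy
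$$S\,T^{(M)}(Sx)\to c\,T(x).$$
Choose $N(\kappa)+1$ positive points at which $T$ has strictly alternating signs. For large $M$, the function $T^{(M)}$ has the same signs at these points multiplied by $S$. It thus has at least $N(\kappa)$ sign changes, and by the upper bound exactly that many.

*Integer budgets.* For each chosen point $x$, the rationality of $p$ lets us take an integer $m=Sx+O(1)$ with $pm$ an integer. The same convergence gives
$$S\big[E^{(M)}_{\mathcal D}(m,0)-E^{(M)}_{\mathcal D}(m,\pm1)\big]\to\pm c\,T(x).$$
For large $M$, the beneficial direction in which to move one label therefore alternates along these $N(\kappa)+1$ integer budgets. ∎
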